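\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\mkvc{\textsc{max $k$-vertex cover}}
\def\opt{\mathrm{opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\textbf{Exact combinatorial solution of maximum $k$-vertex cover in bipartite graphs in randomized time~$O^*(2^k)$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a \textit{purely combinatorial} randomized algorithm that solves edge-weighted \mkvc{} exactly in bipartite graphs in time~$O^*(2^k)$. The best bound previously known to us is~$O^*(k^{O(k)})$. More generally, the time is~$O^*(\chi^k)$ for a graph given with a proper $\chi$-coloring, and for any submodular function whose marginal gains are additive within each of~$\chi$ given classes. For fixed~$\chi$, a deterministic version takes time~$O^*((\chi+1)^k)$. Under the randomized Strong Exponential Time Hypothesis, the base~$\chi$ is optimal for every $\chi\geqslant2$, in graphs with edge weights~$O(k^2)$. Unless $\mathbf{NP}\subseteq\mathbf{coNP}/\mathrm{poly}$, the problem has no polynomial kernel, even in unweighted bipartite graphs.
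\end{abstract}

\section{Introduction}\label{intro}

An instance of \mkvc{} consists of a graph $G=(V,E)$ on~$n$ vertices, nonnegative integer weights on its edges, and an integer $k\leqslant n$. One has to select~$k$ vertices so that the edges they touch have maximum total weight. The problem is $\mathbf{W}[1]$-hard with respect to~$k$ in general graphs~\cite{GNW}, and it remains \textbf{NP}-hard in unweighted bipartite graphs~\cite{AS,CMPS,JV}.

In bipartite graphs, linear programming gives approximation ratio~$8/9$~\cite{CMPS}, while semidefinite programming gives~$0.92$ in all graphs~\cite{Man}. Paschos~\cite{Pas} asked how far purely combinatorial methods can go in the bipartite case. His algorithm guesses the numbers~$k_1$ and~$k_2$ of optimal vertices in the two color classes, and compares a few solutions made of vertices of largest degree. It achieves ratio~$0.7$, and a computer-assisted analysis of a richer algorithm gives~$0.821$~\cite{BEPS}.

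Vertices of largest degree also underlie the known exact algorithms. Amini, Fomin and Saurabh~\cite{AFS} branch on them and obtain time~$O^*(k^{O(k)})$ in bipartite graphs and in graphs of bounded degeneracy, where~$O^*$ hides factors polynomial in the input size. Their method extends to edge-weighted bipartite graphs~\cite{MPS}. The single-exponential bounds that we know of all rely on sparsity. They include~$O^*((\Delta+1)^k)$ for maximum degree~$\Delta$~\cite{BEPT} and~$O^*(2^{O(dk)})$ for degeneracy~$d$~\cite{PY}. Bounded degeneracy also yields polynomial kernels or compressions~\cite{KKNS,PY}. These results do not cover bipartite graphs, which can be dense.

We ask \textit{how much work is needed to turn the two ingredients of~\cite{Pas}, a guess of~$(k_1,k_2)$ and the degree orders, into an optimal solution}. We show that either the~$k$ best vertices of one class are optimal, or the degrees define a distribution that is biased towards the optimum. Drawing from it repeatedly finds an optimal solution with probability at least~$1/\binom{k}{k_1}$. The argument works for any number of colors, and gives the following results.
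\begin{itemize}
\item Given a proper $\chi$-coloring, \mkvc{} is solvable in randomized time~$O^*(\chi^k)$ and polynomial space. For fixed~$\chi$ it is solvable in deterministic time~$O^*((\chi+1)^k)$. The same holds for every submodular function whose gains are additive within each of~$\chi$ given classes (Theorem~\ref{upper}). In particular, the randomized time is~$O^*(2^k)$ in bipartite graphs and~$O^*((d+1)^k)$ in graphs of degeneracy~$d$.
\item Under the randomized Strong Exponential Time Hypothesis (SETH), for no $\chi\geqslant2$ and $\varepsilon>0$ can the time be lowered to~$O^*((\chi-\varepsilon)^k)$, even with edge weights~$O(k^2)$ (Theorem~\ref{lower}).
\item Unless $\mathbf{NP}\subseteq\mathbf{coNP}/\mathrm{poly}$, there is no polynomial kernel in simple unweighted bipartite graphs (Theorem~\ref{kernel}).
\end{itemize}
So, under randomized SETH, a method that only sorts gains and tosses coins has the best possible exponential base for the weighted problem, among algorithms of every kind. The matching lower bound does use edge weights, and we do not determine the best base for unweighted graphs.

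The guess of~$(k_1,k_2)$, the comparison with the~$k$ best vertices of each class, and the idea of averaging along the degree order come from~\cite{Pas}. That an optimal solution must meet a short list of high-degree vertices is the principle of~\cite{AFS}. Degree-proportional sampling in exact algorithms goes back at least to~\cite{BBG}, for feedback vertex sets. The new point in the algorithm is the distribution of Section~\ref{algo}, whose success probabilities telescope into a multinomial coefficient.

\section{Preliminaries}\label{prelim}

Let~$V$ be a set of~$n$ elements and let $f:2^V\to\mathbb{Z}$. For $v\notin S$, the \emph{gain} of~$v$ at~$S$ is $g_S(v)=f(S\cup\{v\})-f(S)$. We assume that~$f$ is submodular, that is, gains do not increase when~$S$ grows. Hence, for disjoint sets~$S$ and~$T$:
\begin{equation}\label{sub}
f(S\cup T)\leqslant f(S)+\sum_{v\in T}g_S(v).
\end{equation}
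A partition $V_1,\ldots,V_\chi$ of~$V$ is a \emph{coloring of~$f$} if~(\ref{sub}) is an equality for every~$S$, every~$i$ and every $T\subseteq V_i\setminus S$. We write~$c(v)$ for the index of the class of~$v$. The task is to maximize~$f$ over the sets of exactly~$k$ elements, where $1\leqslant k\leqslant n$. The function is given by a value oracle and need not be monotone. The notation~$O^*$ hides factors polynomial in~$n$ and in the bit length of the values of~$f$.

For \mkvc{}, $f(S)$ is the weight~$\delta(S)$ of the edges covered by~$S$, and~$g_S(v)$ is the weighted degree of~$v$ in $G-S$. Every proper coloring of~$G$ is a coloring of~$\delta$, because two vertices of the same class cover disjoint sets of edges.

We shall assume that every class has at least~$k$ elements. To ensure this, fix any $k$-set~$S_0$ and add to each class~$k$ new elements, each contributing~$-H$ additively to~$f$, where
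$$
H=1+f(\emptyset)+\sum_{v\in V}\max\{0,g_\emptyset(v)\}-f(S_0).
$$
The extended function is submodular and is colored by the extended classes. By~(\ref{sub}), any set containing a new element is worse than~$S_0$, so the optimal solutions are unchanged. Our algorithms always keep~$S_0$ as a candidate.

Fix an optimal solution~$O$, of value~$\opt$. We use the following notation:
\begin{itemize}
\item the \emph{profile} of a set~$S$ is the vector $(|S\cap V_1|,\ldots,|S\cap V_\chi|)$;
\item for a vector $r=(r_1,\ldots,r_\chi)$ of nonnegative integers with sum~$\ell$, we put
$$
M(r)=\frac{\ell!}{r_1!\cdots r_\chi!};
$$
\item $\mathbf{e}_i$ is the $i$-th unit vector, so that, when $r_i>0$,
\begin{equation}\label{multi}
M(r-\mathbf{e}_i)=\frac{r_i}{\ell}\cdot M(r);
\end{equation}
\item the \emph{best} elements at~$S$ are those of largest gain~$g_S$, with ties broken by a fixed order of~$V$.
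\end{itemize}

\section{The algorithm~\ldots}\label{algo}

A \emph{run} starts with $S=\emptyset$ and with a guess~$r$ of the profile of~$O$. Throughout the run, the entries of~$r$ sum to $\ell=k-|S|$. The following steps are repeated.
\begin{enumerate}
\item\label{one} For each~$i$, let~$T_i$ consist of the~$\ell$ best elements of $V_i\setminus S$, and let~$\theta_i$ be the smallest gain in~$T_i$. Record $S\cup T_i$ as a candidate solution.
\item\label{two} Give each $v\in V_i\setminus S$ the \emph{excess} $x(v)=\max\{0,g_S(v)-\theta_i\}$. Writing $x(T)=\sum_{v\in T}x(v)$, put
$$
Z=\sum_{i=1}^{\chi}r_i\cdot x(T_i).
$$
If $Z=0$, stop.
\item Draw an element $v\notin S$ with probability
$$
p_{S,r}(v)=\frac{r_{c(v)}\cdot x(v)}{Z}.
$$
Add~$v$ to~$S$ and decrease~$r_{c(v)}$ by one.
\end{enumerate}
The run returns its best candidate.

The set~$T_i$ exists because $|V_i\setminus S|\geqslant k-|S|$. The excess vanishes outside the sets~$T_i$, so~$p_{S,r}$ is a probability distribution. It is supported on the classes with $r_i>0$. When $\ell=1$ all excesses are zero, so a run has at most~$k$ rounds.

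Call a set~$S$ with $|S|<k$ \emph{final} if one of the candidates $S\cup T_i$ is optimal. Such a candidate may differ from~$O$, and may have a different profile.

\begin{lemma}\label{key}
Let $S\subsetneq O$, and let~$r$ be the profile of $O\setminus S$. If~$S$ is not final, then $Z>0$ and
\begin{equation}\label{keyineq}
\sum_{v\in O\setminus S}\frac{p_{S,r}(v)}{M(r-\mathbf{e}_{c(v)})}\geqslant\frac{1}{M(r)}.
\end{equation}
In particular, every subset of~$O$ with $k-1$ elements is final.
\end{lemma}

\begin{proof}
Every $v\in V_i\setminus S$ satisfies $g_S(v)\leqslant\theta_i+x(v)$. So, by~(\ref{sub}):
\begin{equation}\label{above}
\opt-f(S)\leqslant\sum_{i=1}^{\chi}r_i\theta_i+x(O\setminus S).
\end{equation}
On the other hand, gains are additive on~$T_i$, and $g_S(v)=\theta_i+x(v)$ for $v\in T_i$. Since~$S$ is not final, for every~$i$ we have
$$
\opt-f(S)>f(S\cup T_i)-f(S)=\ell\theta_i+x(T_i).
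$$
Average these inequalities with weights~$r_i/\ell$:
\begin{equation}\label{below}
\opt-f(S)>\sum_{i=1}^{\chi}r_i\theta_i+\frac{Z}{\ell}.
\end{equation}
The thresholds~$\theta_i$ cancel between~(\ref{above}) and~(\ref{below}), leaving
\begin{equation}\label{excess}
\ell\cdot x(O\setminus S)>Z\geqslant0.
\end{equation}
Hence some $v\in O\setminus S$ has positive excess. It lies in~$T_{c(v)}$, and $r_{c(v)}>0$, so $Z>0$. By~(\ref{multi}), the left-hand side of~(\ref{keyineq}) equals
$$
\sum_{v\in O\setminus S}\frac{r_{c(v)}\cdot x(v)}{Z}\cdot\frac{\ell}{r_{c(v)}\cdot M(r)}=\frac{\ell\cdot x(O\setminus S)}{Z}\cdot\frac{1}{M(r)},
$$
and~(\ref{excess}) gives~(\ref{keyineq}). The last assertion follows because $Z=0$ when $\ell=1$.
\end{proof}

A single draw may well have a small chance of hitting~$O$. This happens when the excess lies in a class that contains few optimal elements. But a hit in such a class decreases~$M(r)$ by a large factor, and Lemma~\ref{key} says that the two effects compensate each other.

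\begin{lemma}\label{success}
Let $S\subsetneq O$, and let~$r$ be the profile of $O\setminus S$. A run continued from~$(S,r)$ records an optimal solution with probability at least~$1/M(r)$.
\end{lemma}

\begin{proof}
We use induction on~$\ell$. If~$S$ is final, as it is for $\ell=1$, the probability is~$1$. Otherwise the run draws an element~$v$. If $v\in O\setminus S$, the new pair $(S\cup\{v\},r-\mathbf{e}_{c(v)})$ again satisfies the hypothesis. By induction, the probability of success is at least the left-hand side of~(\ref{keyineq}).
\end{proof}

\section{\ldots its running time~\ldots}\label{time}

\begin{theorem}\label{upper}
Let~$f$ be a submodular function, given by a value oracle together with a coloring of~$f$ with~$\chi$ classes. A $k$-set maximizing~$f$ can be found:
\begin{enumerate}
\item[(a)] with probability at least~$2/3$, in time~$O^*(\chi^k)$ and polynomial space;
\item[(b)] deterministically, in time $O^*\big((k+1)^{2\chi}(\chi+1)^k\big)$.
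\end{enumerate}
\end{theorem}

\subsubsection*{Proof of~(a): guessing the profile at random}

Throw~$k$ balls independently and uniformly into~$\chi$ boxes, and start a run with the vector of box sizes. If~$\kappa$ is the profile of~$O$, this guess equals~$\kappa$ with probability $M(\kappa)/\chi^k$. By Lemma~\ref{success}, the run therefore succeeds with probability at least
$$
\frac{M(\kappa)}{\chi^k}\cdot\frac{1}{M(\kappa)}=\chi^{-k}.
$$

All probabilities are rationals of polynomial bit length. With fair coins, each of the at most~$2k$ draws can be made by rejection sampling, with acceptance probability at least~$1/2$ per attempt. Abandon the run if a draw is rejected $k+10$ times. This multiplies the success probability by at least $1-2k\cdot2^{-k-10}>0.99$, and makes every run polynomial. The best outcome of~$2\chi^k$ independent runs is optimal with probability at least $1-e^{-1.98}>2/3$.\qed

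\subsubsection*{Proof of~(b): following the probability mass}

We try each of the at most~$(k+1)^\chi$ possible profiles~$\kappa$ with sum~$k$. For a given~$\kappa$, we propagate the distribution of the run level by level, rounding the probabilities down so that few sets survive.

If a set~$S$ has profile $j\leqslant\kappa$, put $r(S)=\kappa-j$. Let $Q=\prod_i(\kappa_i+1)$, which is at most~$(k+1)^\chi$, and define the rounding unit
\begin{equation}\label{unit}
u(S)=\frac{M(r(S))}{2Q\cdot M(\kappa)\cdot\prod_i\binom{\kappa_i}{j_i}}
=\frac{1}{2Q}\cdot\frac{(k-|S|)!\,\prod_i j_i!}{k!}.
\end{equation}
Start with $\pi(\emptyset)=1$. For $t=0,\ldots,k-1$, apply Steps~\ref{one} and~\ref{two} to every pair~$(S,r(S))$ with $|S|=t$ and $\pi(S)>0$. If $Z>0$, send the mass $\pi(S)\cdot p_{S,r(S)}(v)$ to $S\cup\{v\}$, for every~$v$. For a set~$S'$ of size $t+1$, let~$\pi(S')$ be the total mass it receives, rounded down to a multiple of~$u(S')$. At the end, return the best candidate recorded over all~$\kappa$.

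\emph{Running time.} The total mass on each level is at most~$1$, and a set with positive mass has mass at least~$u(S)$. By~(\ref{unit}) and the multinomial theorem, the number of sets processed for one~$\kappa$ is at most
$$
2Q\sum_{j_1+\cdots+j_\chi\leqslant k}\frac{k!}{(k-j_1-\cdots-j_\chi)!\,j_1!\cdots j_\chi!}=2Q\cdot(\chi+1)^k.
$$
Every stored mass is a multiple of its unit and is at most~$1$. Every new mass is obtained by rounding a sum of at most~$k$ terms. Thus all numbers have polynomial bit length, and the time bound follows.

\emph{Correctness.} Let~$\kappa$ be the profile of~$O$, and suppose that no optimal solution is recorded. Then no processed set is final. Consider
$$
U_t=\sum_{S\subseteq O,\ |S|=t}\frac{\pi(S)}{M(r(S))},\qquad\text{so that}\qquad U_0=\frac{1}{M(\kappa)}.
$$
By Lemma~\ref{key}, this sum does not decrease from one level to the next, except through rounding. Rounding at $S\subseteq O$ costs at most $u(S)/M(r(S))$. There are~$Q$ profiles $j\leqslant\kappa$, and exactly $\prod_i\binom{\kappa_i}{j_i}$ subsets of~$O$ have profile~$j$. By~(\ref{unit}), the total cost of rounding over all levels is at most
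$$
\sum_{S\subseteq O}\frac{u(S)}{M(r(S))}=\frac{1}{2M(\kappa)}.
$$
Hence $U_{k-1}>0$, and some subset of~$O$ with $k-1$ elements is processed. This set is final by Lemma~\ref{key}, a contradiction.\qed

\subsubsection*{Consequences}

\begin{corollary}\label{classes}
Edge-weighted \mkvc{} is solvable in bipartite graphs in randomized time~$O^*(2^k)$ and in deterministic time~$O^*(3^k)$. In graphs of degeneracy~$d$, it is solvable in randomized time~$O^*((d+1)^k)$. The same bounds hold for finding a maximum-weight cut with exactly~$k$ vertices on a designated side.
\end{corollary}

\begin{proof}
Proper colorings with~$2$ and with $d+1$ colors, respectively, can be found in polynomial time. They are colorings of the coverage function and of the cut function, and both functions are submodular.
\end{proof}

Theorem~\ref{upper} also applies to maximum coverage in hypergraphs, when a partition into~$\chi$ classes is given and every hyperedge meets every class at most once. An example is covering a maximum weight of points in~$\mathbb{R}^\chi$ by~$k$ hyperplanes orthogonal to the axes.

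In arbitrary graphs, Manurangsi~\cite{Man} obtains ratio $1-\varepsilon$ by trying all $k$-subsets of the $k+\lceil k/\varepsilon\rceil$ vertices of largest degree. For small~$\varepsilon$, the base of this running time is about~$e/\varepsilon$. The next corollary lowers it to $\lceil1/(2\varepsilon)\rceil$.

\begin{corollary}
For every integer $\chi\geqslant1$, edge-weighted \mkvc{} in arbitrary graphs is approximable within ratio $1-1/(2\chi)$ in randomized time~$O^*(\chi^k)$.
\end{corollary}

\begin{proof}
Take a family of~$O(n^2)$ maps $V\to\{1,\ldots,\chi\}$ in which any two distinct vertices get the same color for at most a fraction~$1/\chi$ of the maps~\cite{CW}. For each map, define~$f(S)$ like~$\delta(S)$, except that a monochromatic edge~$e$ of weight~$w$ contributes $w\cdot|e\cap S|/2$. The integer-valued function~$2f$ is submodular and is colored by the map. Moreover, $f\leqslant\delta$.

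An edge covered by an optimal solution~$O$ loses at most half of its weight, and only if it is monochromatic. So $f(O)\geqslant(1-1/(2\chi))\cdot\delta(O)$ for some map. Apply Theorem~\ref{upper}(a) for every map, and keep the set with largest~$\delta$.
\end{proof}

\section{\ldots and its optimality under SETH}\label{opt}

In a bipartite graph, no edge can prevent two vertices of the same class from being selected together. The following construction gets around this obstacle and simulates arbitrary constraints, at a price of one selected vertex per constraint.

A \emph{table system} has~$N$ variables with values in $\{1,\ldots,\chi\}$ and~$m$ constraints, where $N,m\geqslant1$. A constraint consists of a set~$I$ of variables and a nonempty list of distinct allowed assignments to~$I$. The system is satisfiable if some assignment to all the variables is allowed by every constraint.

\begin{lemma}\label{sim}
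Fix $\chi\geqslant2$. From a table system one can build in polynomial time a properly $\chi$-colored graph and integers~$k$ and~$\tau$, such that the system is satisfiable if and only if some~$k$ vertices cover weight at least~$\tau$. This can be done in either of two forms:
\begin{enumerate}
\item[(a)] $k=N+m$, and all edge weights are at most $2\chi mN+2$;
\item[(b)] $k=N(2\chi mN+2)+m$, and the graph is simple and unweighted.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two parameters~$s$ and~$\lambda$ with $\lambda s=2\chi mN+2$. For~(a) we take $s=1$, and for~(b) we take $\lambda=1$. In both cases, $k=Ns+m$. The notation~$[P]$ stands for~$1$ if~$P$ holds and for~$0$ otherwise.

\medskip\noindent\emph{The graph.} For every variable~$i$ and every value~$a$, create a \emph{cloud}~$X_{i,a}$ of~$s$ vertices of color~$a$. For $a\neq b$, join every vertex of~$X_{i,a}$ to every vertex of~$X_{i,b}$ by an edge of weight~$\lambda$.

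For every constraint, with variable set~$I$, and every assignment~$\sigma$ on its list, create a \emph{checker}~$h$ of color~$\chi$. Define
$$
w_h(i,a)=
\begin{cases}
[a\neq\chi]+[a\neq\sigma_i]-[\sigma_i\neq\chi]&\text{if }i\in I,\\
[a\neq\chi]&\text{if }i\notin I,
\end{cases}
\qquad\quad
z_h=\sum_{i\in I}[\sigma_i\neq\chi].
$$
We have $w_h(i,a)\in\{0,1,2\}$ and $w_h(i,\chi)=0$. Join~$h$ to~$X_{i,a}$ with total weight~$w_h(i,a)$. In form~(a), use at most one weighted edge. In form~(b), use unit edges to~$w_h(i,a)$ distinct vertices of the cloud. Since $w_h(i,\chi)=0$, the coloring is proper.

Call the cloud vertices and the checkers \emph{core} vertices. In each cloud~$X_{i,a}$ with $a\neq\chi$, \emph{mark} one vertex. Let~$D$ be $k+N+1$ plus the largest weighted degree so far. Attach leaves by unit edges, each leaf colored differently from its neighbor, until the weighted degrees are:
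\begin{itemize}
\item $D+\lambda s/2$ for an unmarked cloud vertex;
\item $D+\lambda s/2+m$ for a marked cloud vertex;
\item $D-z_h$ for a checker~$h$.
\end{itemize}
The graph has polynomial size. Finally, put $\tau=kD+\lambda Ns^2/2$.

\medskip\noindent\emph{The value of a solution.} There are at least~$k$ core vertices, and each has more than~$k$ leaves. So a selected leaf can always be exchanged, without loss, for an unselected core vertex. It therefore suffices to consider sets~$S$ of~$k$ core vertices.

Put $n_{i,a}=|S\cap X_{i,a}|$. The weight covered by~$S$ is the sum of its degrees minus the weight of the edges inside~$S$. Hence:
\begin{equation}\label{value}
\delta(S)=kD+\lambda\sum_{i=1}^{N}\Gamma_i+R,\qquad\text{where}\quad
\Gamma_i=\frac s2\sum_a n_{i,a}-\sum_{a<b}n_{i,a}n_{i,b}.
\end{equation}
Here~$R$ equals~$m$ times the number of marked vertices in~$S$, minus the sum of~$z_h$ over the checkers of~$S$, minus the weight of the edges between the checkers of~$S$ and its cloud vertices. In particular, $R\leqslant\chi mN<\lambda s/2$.

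Say that~$S$ is \emph{pure} at~$i$ if it contains one cloud of the variable~$i$ entirely and misses all the other clouds of~$i$. In that case $\Gamma_i=s^2/2$. In general, let~$J$ be the sum of~$\chi$ independent Bernoulli variables with means $n_{i,1}/s,\ldots,n_{i,\chi}/s$. Expanding the square gives
$$
\frac{s^2}{2}-\Gamma_i=\frac{s^2}{2}\cdot\mathbb{E}\big[(J-1)^2\big].
$$
Suppose that~$S$ is not pure at~$i$. If all the means are~$0$ or~$1$, then $J\neq1$ surely. Otherwise, one mean lies in $[1/s,1-1/s]$. Whatever the other variables are, one of the two outcomes of this variable makes $J\neq1$. In both cases $\Pr[J\neq1]\geqslant1/s$, so $\Gamma_i\leqslant s^2/2-s/2$. By~(\ref{value}), a set that is not pure at some variable has
$$
\delta(S)\leqslant\tau-\lambda s/2+R<\tau.
$$

\medskip\noindent\emph{Pure solutions.} A set~$S$ that is pure at every variable consists of the clouds~$X_{i,y_i}$ of an assignment~$y$ and of exactly~$m$ checkers. It contains $B=\sum_i[y_i\neq\chi]$ marked vertices. For a checker~$h$ built from~$I$ and~$\sigma$, let $\mathrm{dist}(h,y)=\sum_{i\in I}[y_i\neq\sigma_i]$. By the definition of~$w_h$:
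$$
z_h+\sum_{i=1}^{N}w_h(i,y_i)=B+\mathrm{dist}(h,y).
$$
The~$m$ terms~$B$ coming from the checkers cancel the contribution~$mB$ of the marked vertices. Therefore
$$
\delta(S)=\tau-\sum_{\text{checkers }h\in S}\mathrm{dist}(h,y).
$$
So the value~$\tau$ is reached if and only if some assignment~$y$ has~$m$ checkers at distance zero. Each constraint supplies at most one such checker, and it supplies one exactly when it allows~$y$.
\end{proof}

\subsubsection*{The base of the exponential}

We use SETH~\cite{IP} in its version for bounded-error randomized algorithms: there is no $\gamma>0$ such that, for every~$q$, satisfiability of $q$-CNF formulas with~$\nu$ variables can be decided in time~$O^*(2^{(1-\gamma)\nu})$.

We also use the sparsification lemma~\cite{IPZ}. It states that for all~$q$ and $\eta>0$ there is a constant~$C$ with the following property. Any $q$-CNF formula with~$\nu$ variables can be written, in time~$O^*(2^{\eta\nu})$, as a disjunction of at most~$2^{\eta\nu}$ $q$-CNF formulas on the same variables, each with at most~$C\nu$ clauses.

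\begin{theorem}\label{lower}
Assume randomized SETH. For every integer $\chi\geqslant2$ and every $\varepsilon\in(0,1)$, no bounded-error algorithm solves edge-weighted \mkvc{} in time~$O^*((\chi-\varepsilon)^k)$ in graphs given with a proper $\chi$-coloring. This holds even if the weights are integers bounded by~$O(k^2)$.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. Write $\chi-\varepsilon=\chi^{1-\gamma}$, so that $0<\gamma<1$, and put $\eta=\gamma/4$. Fix~$q$, sparsify the input formula, and consider one of the resulting formulas. It has~$\nu$ variables and at most~$C\nu$ clauses.

We change the alphabet by grouping variables, as in~\cite{LMS}. Choose an integer~$b$ with $\chi\leqslant2^{\eta b}$, and let $a=\lceil b/\log_2\chi\rceil$. Then $2^b\leqslant\chi^a\leqslant2^{(1+\eta)b}$. Fix a surjection from $\{1,\ldots,\chi\}^a$ onto~$\{0,1\}^b$. Through it, represent each group of at most~$b$ Boolean variables by~$a$ variables with~$\chi$ values. This gives $N=a\lceil\nu/b\rceil$ variables.

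Next, choose an integer~$L$ with $\chi^{C/L}\leqslant2^\eta$, and divide the clauses into $m\leqslant\lceil C\nu/L\rceil$ blocks of at most~$L$ clauses. Each block becomes one constraint on at most~$qLa$ variables, which lists the assignments satisfying the whole block. These lists have constant size. If one of them is empty, the formula is unsatisfiable.

Lemma~\ref{sim}(a) now gives an equivalent instance of polynomial size, with weights~$O(k^2)$ and with
$$
\chi^k=\chi^{N+m}=O\big(2^{(1+2\eta)\nu}\big).
$$
Solve the instances of all the sparse formulas, repeating each call polynomially many times to make errors unlikely. The total time is
$$
O^*\big(2^{\eta\nu}\cdot2^{(1-\gamma)(1+2\eta)\nu}\big)\leqslant O^*\big(2^{(1-\gamma/4)\nu}\big).
$$
Since~$\gamma$ does not depend on~$q$, this contradicts randomized SETH.
\end{proof}

\subsubsection*{Unweighted graphs}

\begin{theorem}\label{kernel}
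Unless $\mathbf{NP}\subseteq\mathbf{coNP}/\mathrm{poly}$, the decision version of \mkvc{} in simple unweighted bipartite graphs, parameterized by~$k$, has no polynomial kernel and no polynomial compression.
\end{theorem}

\begin{proof}
By the cross-composition theorem~\cite{BJK}, the following suffices. We are given~$t$ instances of \textsc{clique}, all with the same number~$\nu$ of vertices and the same target size~$\omega$, where $2\leqslant\omega\leqslant\nu$. We must build in polynomial time one instance that is positive exactly when one of them is, with~$k$ polynomial in $\nu+\log t$.

Take the disjoint union of the~$t$ graphs. We may assume that it has an edge. Name its vertices by distinct strings of $b=\lceil\log_2(t\nu)\rceil$ bits. Form a table system with $\chi=2$ and with~$\omega$ blocks of~$b$ variables. For every pair of blocks, add a constraint listing the ordered pairs of names of adjacent vertices. This system is satisfiable if and only if one of the graphs has a clique of size~$\omega$. It has $N=\omega b$ and $m=\binom{\omega}{2}$, so Lemma~\ref{sim}(b) gives the required instance.
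\end{proof}

A simpler, standard reduction shows that the exponent~$k\log d$ in Corollary~\ref{classes} has the right order, even without weights. The Exponential Time Hypothesis (ETH) implies that, for some $\beta>0$, 3-colorability of $\nu$-vertex graphs of maximum degree~$4$ cannot be decided in time~$O^*(2^{\beta\nu})$~\cite{Cyg}. The reduction behind this fact is deterministic, so it also applies to the randomized version of ETH.

\begin{proposition}
Assume randomized ETH. There is $\alpha>0$ such that, for every $d\geqslant15$, \mkvc{} cannot be solved with bounded error in time~$O^*(d^{\alpha k})$ in simple unweighted graphs of maximum degree~$d$.
\end{proposition}

\begin{proof}
Let $b=\lfloor\log_{15}d\rfloor$. Divide a $\nu$-vertex graph of maximum degree~$4$ into $k=\lceil\nu/b\rceil$ groups of at most~$b$ vertices. Create one vertex for each proper 3-coloring of each group. Join two such vertices if they belong to the same group, or if together they make an edge monochromatic. All degrees are smaller than $(4b+1)3^b\leqslant15^b\leqslant d$. Raise them to exactly~$d$ by attaching leaves.

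Now~$k$ vertices cover~$kd$ edges if and only if they are pairwise nonadjacent and none is a leaf, that is, if and only if they describe a proper 3-coloring. Since $d<15^{2b}$, we have $d^{\alpha k}=O(2^{8\alpha\nu})$. It suffices to take $\alpha=\beta/8$.
\end{proof}

Two questions remain. The first is whether the base~$\chi$ can be reached deterministically. The second is whether the base~$2$ is still optimal in unweighted bipartite graphs. Form~(b) of Lemma~\ref{sim} increases~$k$ too much to decide this.

\begin{thebibliography}{99}\small

\bibitem{AFS} O.~Amini, F.~V. Fomin and S.~Saurabh. Implicit branching and parameterized partial cover problems. \emph{J. Comput. Syst. Sci.} 77, 2011. Preliminary version: arXiv:0802.1722.

\bibitem{AS} N.~Apollonio and B.~Simeone. The maximum vertex coverage problem on bipartite graphs. \emph{Discrete Appl. Math.} 165:37--48, 2014.

\bibitem{BBG} A.~Becker, R.~Bar-Yehuda and D.~Geiger. Randomized algorithms for the loop cutset problem. \emph{J. Artif. Intell. Res.} 12, 2000.

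\bibitem{BJK} H.~L. Bodlaender, B.~M.~P. Jansen and S.~Kratsch. Kernelization lower bounds by cross-composition. \emph{SIAM J. Discrete Math.} 28, 2014.

\bibitem{BEPS} \'E.~Bonnet, B.~Escoffier, V.~Th. Paschos and G.~Stamoulis. A 0.821-ratio purely combinatorial algorithm for maximum $k$-vertex cover in bipartite graphs. arXiv:1409.6952.

\bibitem{BEPT} \'E.~Bonnet, B.~Escoffier, V.~Th. Paschos and \'E.~Tourniaire. Multi-parameter analysis for local graph partitioning problems: using greediness for parameterization. \emph{Algorithmica} 71, 2015.

\bibitem{CW} J.~L. Carter and M.~N. Wegman. Universal classes of hash functions. \emph{J. Comput. Syst. Sci.} 18, 1979.

\bibitem{CMPS} B.~Caskurlu, V.~Mkrtchyan, O.~Parekh and K.~Subramani. Partial vertex cover and budgeted maximum coverage in bipartite graphs. \emph{SIAM J. Discrete Math.} 31(3):2172--2184, 2017.

\bibitem{Cyg} M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J. ACM} 64, 2017.

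\bibitem{GNW} J.~Guo, R.~Niedermeier and S.~Wernicke. Parameterized complexity of vertex cover variants. \emph{Theory Comput. Syst.} 41, 2007.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.} 62, 2001.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.

\bibitem{JV} G.~Joret and A.~Vetta. Reducing the rank of a matroid. arXiv:1211.4853.

\bibitem{KKNS} T.~Koana, C.~Komusiewicz, A.~Nichterlein and F.~Sommer. Covering many (or few) edges with $k$ vertices in sparse graphs. In \emph{Proc. STACS}, 2022.

\bibitem{LMS} D.~Lokshtanov, D.~Marx and S.~Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. \emph{ACM Trans. Algorithms} 14, 2018.

\bibitem{Man} P.~Manurangsi. A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. arXiv:1810.03792.

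\bibitem{MPS} V.~Mkrtchyan, G.~Petrosyan and K.~Subramani. Parameterized algorithms for partial vertex covers in bipartite graphs. arXiv:1904.12011.

\bibitem{PY} F.~Panolan and H.~Yaghoubizade. Partial vertex cover on graphs of bounded degeneracy. In \emph{Proc. CSR}, 2022.

\bibitem{Pas} V.~Th. Paschos. Combinatorial approximation of maximum $k$-vertex cover in bipartite graphs within ratio~0.7. arXiv:1502.07930.

\end{thebibliography}

\end{document}
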